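\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\al}{\alpha}
\newcommand{\om}{\Omega}
\newcommand{\pa}{\partial}
\newcommand{\na}{\nabla}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\wtw}{\widetilde{W}}
\newcommand{\wta}{\widetilde{A}}
\newcommand{\wts}{\widetilde{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\osc}{osc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[FETI-DP of DG: a short proof]{A Short Proof of the Condition Number Estimate for a FETI-DP Preconditioner of a Discontinuous Galerkin Method in High Contrast Media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the condition number estimate of Du, Ma, Rahman and Xu for a FETI-DP preconditioner of a composite finite element and discontinuous Galerkin method in two dimensions. The meshes are quasi-uniform in each subdomain and need not match, and the penalty parameter is sufficiently large. The bound is $C(H/h)^2$ times the contrast of the coefficient in the subdomain boundary layers. If in each subdomain the coefficient is nowhere below its minimum over the layer, the same argument replaces $(H/h)^2$ by $(H/h)(1+\log(H/h))$, one logarithm less than the original estimate. The proof uses an extension by zero and a bound for the oscillation of a function along an edge.
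\end{abstract}
\maketitle

\section{Introduction}

Let $\om\subset\mathbb R^2$ be a bounded polygonal domain, let $f\in L^2(\om)$, and let $\al\in L^\infty(\om)$ have a positive lower bound. Our model problem is to find $u^*\in H_0^1(\om)$ with
\begin{equation}\label{model}
\int_\om\al\na u^*\cdot\na v\,dx=\int_\om fv\,dx\qquad\text{for all}\quad v\in H_0^1(\om).
\end{equation}
The coefficient may jump by many orders of magnitude, inside the subdomains as well as across and along their interfaces. We discretize \eqref{model} by continuous finite elements (FE) in each subdomain and couple the subdomains by a discontinuous Galerkin (DG) method.

The FETI-DP method goes back to \cite{FL01}, and its convergence theory to \cite{MT01}; see also \cite{TW05}. Dryja, Galvis and Sarkis \cite{DGS13} adapted it to the composite FE/DG discretization when the coefficient is constant on each subdomain. Isogeometric versions, again without variation of the coefficient inside subdomains, are analyzed in \cite{Ho16,ST20}. For conforming elements, Pechstein and Scheichl \cite{PS08,PS09} obtained bounds for FETI and FETI-DP methods that involve the contrast only in a layer along each subdomain boundary.

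Du, Ma, Rahman and Xu \cite[Theorem 4.1]{DMRX} combined these two lines of work. With $\chi$ the largest contrast in a boundary layer of one element's width, they bounded the condition number by $C\chi(H/h)^2$. They also obtained $C\chi(H/h)(1+\log(H/h))^2$ when, in each subdomain, the coefficient is nowhere below its minimum over the layer. Their proof, the only one we know, compares two discrete harmonic extensions, subtracts linear interpolants on the edges, and applies cut-off and edge function estimates in $H^{1/2}$. It passes between the two meshes of an edge by an $L^2$ projection, whose $H^{1/2}$ stability it needs, and it treats the two bounds by separate chains of estimates.

We prove both bounds at once, in the same setting and with none of these tools. The quadratic form of the preconditioner is a minimum of the energy over all extensions of a weighted jump, and we test it with the extension by zero. The energy of this function is controlled by the penalty terms and by $O(H/h)$ squared nodal values of the jump. The jump vanishes at the corners, so each nodal value is bounded by the oscillations of two functions along an edge. Oscillation is a pointwise quantity, and one inverse inequality on one mesh segment carries it from one mesh to the other. The second bound comes out with one logarithm fewer. Apart from elementary facts, the only result we quote is the classical discrete Sobolev inequality \eqref{sobolev}, and only for the second bound.

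Extension by zero is an old device. It underlies the lumped preconditioner, for which Li and Widlund \cite{LW07} proved a bound $C(H/h)(1+\log(H/h))$ for conforming elements with corner constraints in the plane. Our count of nodal values is an argument of the same kind. That a transition across one layer of elements sees only the coefficient in that layer is also used by Dryja and Sarkis \cite{DS10}, and is close to the cut-off argument of \cite{PS08}. The algebraic reduction is a form of the standard one; cf.\ \cite{MT01,MS07,Pa25}. Our contribution is to show that these ideas, together with Lemma~\ref{osclemma} for the nonmatching meshes, give the whole theorem of \cite{DMRX}.

Sections 2 and 3 describe the discretization and the preconditioner. Section 4 contains the theorem and its proof. Section 5, which the proof does not need, shows that the dependence on $H/h$ in both upper bounds is attained.

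Throughout, $C$ and $c$ are positive constants that depend only on the shape regularity of the subdomains and on the shape regularity and quasi-uniformity of the subdomain meshes. The Euclidean inner product is $\langle\cdot,\cdot\rangle$, and FE functions are identified with their nodal vectors.

\section{DG Discretization}

The setting is that of \cite{DMRX}. The domain is partitioned into shape regular polygons $\om_1,\dots,\om_N$ of diameters $H_i$, each with a bounded number of edges. The closures of two of them meet in a common edge, in a common vertex, or not at all. Each $\om_i$ has a shape regular triangulation $\T_i$ of mesh size $h_i$, which means as usual that all its triangles have diameter comparable to $h_i$. No relation between $h_i$ and $h_j$ is assumed, and $H/h:=\max_iH_i/h_i\ge1$. The coefficient is constant on each triangle, $\al_i$ is its restriction to $\om_i$, and $V_i$ is the space of continuous piecewise linear functions on $\T_i$.

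Let $\E_i^0$ be the set of $j$ for which $\om_j$ shares an edge $E_{ij}=E_{ji}$ with $\om_i$. We take these edges to be closed. The larger set $\E_i$ also indexes the edges of $\om_i$ on $\pa\om$. The boundary layer $\om_i^h$ is the union of the triangles of $\T_i$ that touch $\pa\om_i$; Sections 2--4 remain valid verbatim for any thicker layer. Put
\[
\ua_i:=\inf_{\om_i^h}\al,\qquad \oa_i:=\sup_{\om_i^h}\al,\qquad
\chi:=\max_i\frac{\oa_i}{\ua_i},\qquad m_{ij}:=\min(\ua_i,\ua_j).
\]
For $j\in\E_i^0$ let $l_{ij}=2$, $\al_{ij}=2\al_i\al_j/(\al_i+\al_j)$ and $h_{ij}=2h_ih_j/(h_i+h_j)$. Then
\begin{equation}\label{harm}
m_{ij}\le\al_{ij}\le2\al_i\quad\text{on }E_{ij},\qquad h_{ij}\le2\min(h_i,h_j).
\end{equation}
For an edge on $\pa\om$ let $l_{ij}=1$, $\al_{ij}=\al_i$ and $h_{ij}=h_i$.

As in \cite{DGS13}, each subdomain holds its own function and a copy of each neighbouring trace. Thus we work in the space $W$ of families $w$ with components
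\[
w_{ii}\in V_i,\qquad w_{ij}\in V_j|_{E_{ij}}\qquad(1\le i\le N,\ j\in\E_i^0).
\]
The first index names the subdomain that holds the function, and the second names the mesh on which it is piecewise linear. For an edge on $\pa\om$ we put $w_{ij}=0$. With a penalty parameter $\delta>0$ and the outward normal $n_i$, define the quadratic forms
\begin{align*}
a_i(w)&:=\int_{\om_i}\al_i|\na w_{ii}|^2dx,\\
s_i(w)&:=\sum_{j\in\E_i}\frac2{l_{ij}}\int_{E_{ij}}\al_{ij}\frac{\pa w_{ii}}{\pa n_i}(w_{ij}-w_{ii})\,ds,\\
p_{ij}(w)&:=\frac{\delta}{l_{ij}h_{ij}}\int_{E_{ij}}\al_{ij}(w_{ij}-w_{ii})^2ds,
\end{align*}
and
\[
p_i:=\sum_{j\in\E_i}p_{ij},\qquad d_i:=a_i+p_i,\qquad \A:=\sum_{i=1}^N(d_i+s_i).
\]
The space $\prod_iV_i$ is embedded in $W$ by setting $w_{ij}=w_{jj}|_{E_{ij}}$. The discrete problem is to minimize $\frac12\A(w)-\sum_i\int_{\om_i}fw_{ii}\,dx$ over this subspace. We include the usual stability argument.

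\begin{lemma}\label{stab}
There is a $\delta_0\ge1$, depending only on the shape regularity and quasi-uniformity of the meshes, such that for $\delta\ge\delta_0$ and $w\in W$,
\begin{equation}\label{equiv}
\tfrac12\sum_id_i(w)\le\A(w)\le\tfrac32\sum_id_i(w).
\end{equation}
\end{lemma}

\begin{proof}
We have $h_{ij}\al_{ij}\le4h_i\al_i$. Moreover $\al_i|\na w_{ii}|^2$ is constant on each $\tau\in\T_i$, and $h_i|\pa\tau|\le C|\tau|$. The Cauchy--Schwarz inequality therefore gives
\[
|s_i(w)|^2\le\frac{16}{\delta}\,p_i(w)\,h_i\int_{\pa\om_i}\al_i|\na w_{ii}|^2ds\le\frac C\delta\,p_i(w)\,a_i(w).
\]
Hence $|s_i(w)|\le\frac12d_i(w)$ for large $\delta$.
\end{proof}

From now on $\delta\ge\delta_0$.

\section{FETI-DP Preconditioner for the Schur Complement Systems}

We recall the method of \cite{DGS13,DMRX}.

\subsection{Schur Complement Systems}
Let $\wtw$ consist of those $w\in W$ that are continuous at the corners:
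\begin{equation}\label{corner}
w_{ii}=w_{ji}\quad\text{at both endpoints of }E_{ij},\qquad 1\le i\le N,\ j\in\E_i^0.
\end{equation}
We split the nodal values as $w=(w_I,w_\Pi,w_\Delta)$. The primal part $w_\Pi$ collects the values in \eqref{corner}. The dual part $w_\Delta$ collects the values of $w_{ii}$ and $w_{ij}$ at their remaining nodes on the edges $E_{ij}$, $j\in\E_i^0$. All other values, including the remaining ones on $\pa\om$, belong to $w_I$.

The symmetric matrix $\wta$ of $\A$ on $\wtw$ is positive definite. Indeed, if $\A(w)=0$, then by \eqref{equiv} the functions $w_{ii}$ and $w_{ij}$ all equal one constant $c_i$ for each $i$. This constant is zero if $\om_i$ has an edge on $\pa\om$, and \eqref{corner} gives $c_i=c_j$ across every common edge. So $w=0$.

Let $\wts$ be the Schur complement of $\wta$ obtained by eliminating the $I$ and $\Pi$ variables. Let $S'_\Delta$ be the one obtained by eliminating the $I$ variables and deleting the rows and columns of $\Pi$; it has one diagonal block for each subdomain. Both matrices are positive definite, and completing the square gives
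\begin{equation}\label{schur}
\langle\wts z,z\rangle=\min_{w\in\wtw,\ w_\Delta=z}\A(w),\qquad
\langle S'_\Delta z,z\rangle=\min_{v\in\wtw,\ v_\Pi=0,\ v_\Delta=z}\A(v).
\end{equation}

\subsection{FETI-DP Problem}
For $j\in\E_i^0$, let $E_{ijh}$ be the set of nodes of $\T_i$ on $E_{ij}$ other than its endpoints. There is one Lagrange multiplier for each ordered pair $(i,j)$ and each $x\in E_{ijh}$, and $\Lambda$ denotes the space of multiplier vectors. The jump matrix $B$ is given by
\[
(Bw_\Delta)_{ij}(x):=w_{ii}(x)-w_{ji}(x),\qquad x\in E_{ijh}.
\]
An element of $\wtw$ lies in $\prod_iV_i$ exactly when $Bw_\Delta=0$. Imposing this constraint by multipliers and eliminating $w$ turns the discrete problem into a linear system on $\Lambda$ with the matrix
\[
F:=B\wts^{-1}B^T.
\]

\subsection{FETI-DP Preconditioner}
Let $D$ be the diagonal matrix that multiplies the dual values of $w_{ii}$ and $w_{ij}$ on $E_{ij}$ by
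\[
\theta_{ij}:=\frac{\oa_j}{\oa_i+\oa_j}.
\]
The preconditioner is
\[
M^{-1}:=B_DS'_\Delta B_D^T,\qquad B_D:=BD.
\]
Each dual value occurs in exactly one row of $B$, and $\theta_{ij}+\theta_{ji}=1$. Therefore
\begin{equation}\label{rightinv}
BB_D^T=I.
\end{equation}
In particular $B^T$ and $B_D^T$ are injective, so $F$ and $M^{-1}$ are positive definite.

\section{Condition Number Estimate for the FETI-DP Preconditioner}

The following theorem contains \cite[Theorem 4.1]{DMRX}, where the logarithm in \eqref{beta2} is squared.

\begin{theorem}\label{main}
In the setting of Sections 2 and 3, with $\delta\ge\delta_0$,
\begin{equation}\label{cond}
\langle M\lambda,\lambda\rangle\le\langle F\lambda,\lambda\rangle\le C\beta\langle M\lambda,\lambda\rangle\qquad\text{for all}\quad\lambda\in\Lambda,
\end{equation}
where
\begin{equation}\label{beta1}
\beta=\Big(\frac Hh\Big)^2\max_i\frac{\oa_i}{\ua_i}.
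\end{equation}
If in addition
\begin{equation}\label{coef}
\al(x)\ge\ua_i\qquad\text{for all }x\in\om_i\text{ and all }i,
\end{equation}
then \eqref{cond} holds with
\begin{equation}\label{beta2}
\beta=\frac Hh\Big(1+\log\frac Hh\Big)\max_i\frac{\oa_i}{\ua_i}.
\end{equation}
The constant $C$ is independent of $N$, $h_i$, $H_i$, $\al$, $\delta$ and $\lambda$.
\end{theorem}

To handle both cases together, we write $\beta=\chi\rho H/h$, where $\rho:=H/h$ in general and $\rho:=1+\log(H/h)$ under \eqref{coef}.

\begin{proof}
Let $\mu\in\Lambda$. The vector $z=\wts^{-1}B^TF^{-1}\mu$ satisfies $Bz=\mu$ and is $\wts$-orthogonal to $\ker B$. It therefore has the least $\wts$-energy among the solutions of $Bz=\mu$, and this energy is $\langle F^{-1}\mu,\mu\rangle$. By \eqref{schur},
\begin{align}
\langle F^{-1}\mu,\mu\rangle&=\min\{\A(w):\ w\in\wtw,\ Bw_\Delta=\mu\},\label{minF}\\
\langle M^{-1}\mu,\mu\rangle&=\min\{\A(v):\ v\in\wtw,\ v_\Pi=0,\ v_\Delta=B_D^T\mu\}.\label{minM}
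\end{align}
By \eqref{rightinv}, every competitor in \eqref{minM} is a competitor in \eqref{minF}, so $F^{-1}\le M^{-1}$. Conversely, let $w$ attain the minimum in \eqref{minF}. Lemma~\ref{zero} below gives a competitor $v$ in \eqref{minM} with $\A(v)\le C\beta\A(w)$, so $M^{-1}\le C\beta F^{-1}$. Inversion reverses the order of positive definite matrices, and \eqref{cond} follows.
\end{proof}

It remains to construct $v$. We first bound the oscillation $\osc_Eu:=\max_Eu-\min_Eu$ along an edge. For the second case we use the discrete Sobolev inequality \cite[Lemma 4.15]{TW05}: on a shape regular polygon with a shape regular, quasi-uniform triangulation,
\begin{equation}\label{sobolev}
(\osc_{\overline\om_i}u)^2\le C\Big(1+\log\frac{H_i}{h_i}\Big)\|\na u\|_{L^2(\om_i)}^2\qquad\text{for all}\quad u\in V_i.
\end{equation}

\begin{lemma}\label{osclemma}
For $w\in W$, $j\in\E_i^0$ and $E=E_{ij}$,
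\[
m_{ij}\big[(\osc_Ew_{ii})^2+(\osc_Ew_{ij})^2\big]\le C\rho\,d_i(w).
\]
\end{lemma}

\begin{proof}
Write $u=w_{ii}$ and $z=w_{ij}$. The mesh $\T_i$ cuts $E$ into at most $CH/h$ segments. Each is a side of a triangle $\tau\subset\om_i^h$, and $u$ changes along it by at most $C\|\na u\|_{L^2(\tau)}$. Adding these changes and using the Cauchy--Schwarz inequality, we get $(\osc_Eu)^2\le C(H/h)\|\na u\|^2_{L^2(\om_i^h)}$. Under \eqref{coef} we use \eqref{sobolev} instead. In either case $\al\ge\ua_i\ge m_{ij}$ on the region of integration, so
\begin{equation}\label{own}
m_{ij}(\osc_Eu)^2\le C\rho\,a_i(w).
\end{equation}

Now let $t$ be any value that $u$ takes on $E$. Let $e\subset E$ be a segment of the mesh $\T_j$ on which $|z-t|$ attains its maximum over $E$. Since $z-t$ is linear on $e$, we have $\max_e|z-t|\le2|e|^{-1/2}\|z-t\|_{L^2(e)}$. Also $|z-t|\le\osc_Eu+|z-u|$ on $e$, and $|e|\ge ch_j$. Hence
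\[
\osc_Ez\le2\max_e|z-t|\le4\osc_Eu+Ch_j^{-1/2}\|z-u\|_{L^2(E)}.
\]
By \eqref{harm} and $\delta\ge1$, we have $m_{ij}h_j^{-1}\|z-u\|_{L^2(E)}^2\le4p_{ij}(w)$. Together with \eqref{own} and $\rho\ge1$, this proves the lemma.
\end{proof}

\begin{lemma}\label{zero}
For $w\in\wtw$, define $v\in\wtw$ by $v_I=0$, $v_\Pi=0$ and $v_\Delta=B_D^TBw_\Delta$. Then $\A(v)\le C\beta\A(w)$.
\end{lemma}

\begin{proof}
For $j\in\E_i^0$ we have
\begin{equation}\label{v}
v_{ii}=\theta_{ij}(w_{ii}-w_{ji}),\qquad v_{ij}=\theta_{ij}(w_{ij}-w_{jj})\qquad\text{on }E_{ij}.
\end{equation}
At the dual nodes this is the definition of $B_D^TB$, and at the endpoints both sides vanish by \eqref{corner}. In each identity both sides are piecewise linear on the same mesh, so the identity holds on the whole edge.

\emph{The penalty terms.} On an edge in $\pa\om$ the function $v_{ii}$ vanishes, so $p_{ij}(v)=0$. For $j\in\E_i^0$, \eqref{v} gives
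\[
v_{ii}-v_{ij}=\theta_{ij}\big[(w_{ii}-w_{ij})+(w_{jj}-w_{ji})\big].
\]
Since $p_{ij}$ and $p_{ji}$ have the same weight and $\theta_{ij}\le1$,
\begin{equation}\label{pen}
p_{ij}(v)\le2p_{ij}(w)+2p_{ji}(w).
\end{equation}

\emph{The gradient term.} The function $v_{ii}$ vanishes at every node outside the sets $E_{ijh}$. It is therefore supported in the layer, where $\al\le\oa_i$. In two dimensions the nodal basis functions have bounded Dirichlet integrals, and only three of them are nonzero on each triangle. Each $E_{ijh}$ has at most $CH/h$ points. Thus
\[
a_i(v)\le C\oa_i\sum_{j\in\E_i^0}\sum_{x\in E_{ijh}}v_{ii}(x)^2
\le C\frac Hh\sum_{j\in\E_i^0}\oa_i\theta_{ij}^2\max_{E_{ij}}|w_{ii}-w_{ji}|^2.
\]
Here $\oa_i\theta_{ij}^2\le\min(\oa_i,\oa_j)\le\chi m_{ij}$. Since $w_{ii}$ and $w_{ji}$ agree at an endpoint of $E_{ij}$,
\[
\max_{E_{ij}}|w_{ii}-w_{ji}|\le\osc_{E_{ij}}w_{ii}+\osc_{E_{ij}}w_{ji}.
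\]
Applying Lemma~\ref{osclemma} in $\om_i$ to $w_{ii}$ and in $\om_j$ to $w_{ji}$, we obtain
\begin{equation}\label{grad}
a_i(v)\le C\chi\rho\frac Hh\sum_{j\in\E_i^0}\big(d_i(w)+d_j(w)\big).
\end{equation}

Each subdomain has a bounded number of edges, and $\beta\ge1$. Summing \eqref{pen} and \eqref{grad} therefore gives $\sum_id_i(v)\le C\beta\sum_id_i(w)$, and \eqref{equiv} completes the proof.
\end{proof}

This finishes the proof of Theorem~\ref{main}. Because $v_I=0$, the proof also applies to the lumped preconditioner, in which $S'_\Delta$ is replaced by the block $\wta_{\Delta\Delta}$ of $\wta$.

\section{Examples}

The extension by zero may look wasteful. We show that in the worst case it loses nothing in $H/h$: the largest eigenvalue of $M^{-1}F$ can be of order $\beta$ in both cases of the theorem. The configurations are modelled on the inclusions tested in \cite[Section 5]{DMRX}.

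Divide $\om=(0,4)^2$ into unit squares, each with a uniform mesh of right triangles with legs $1/n$, $n\ge6$, so that $H/h=n$. Let $\om_1=(1,2)^2$ and $\om_2=(2,3)\times(1,2)$. Put $\al=n$ on $\om_1\setminus\om_1^h$, $\al=\varepsilon$ on $\om_2\setminus\om_2^h$, and $\al=1$ elsewhere. Then $\chi=1$ and all $\theta_{ij}=1/2$.

Let $r(x)$ be the distance from $x$ to the nearest corner of $\om_2$. Let $u\in V_2$ interpolate $g(r)$, where $g$ is increasing, $g(0)=0$ and $g(1/3)\ge1/3$. Define $w\in\wtw$ by $w_{22}=u$ and $w_{2j}=u|_{E_{2j}}$, with all other components zero, and let $\mu=Bw_\Delta$. By \eqref{minF},
\[
\langle F^{-1}\mu,\mu\rangle\le\A(w)=a_2(w).
\]

For any competitor $v$ in \eqref{minM}, the function $v_{11}$ vanishes on the left side of $\om_1$ and equals $-u/2$ on the right side. It thus changes by at least $1/6$ along each horizontal mesh line in the middle third of $\om_1$, and there are at least $n/6$ such lines. Assign to each segment of such a line the triangle $\tau$ above it that has the segment as a side. Only the first and last of these $n$ triangles lie in the layer, so $\sum_\tau1/\al|_\tau\le3$. The Cauchy--Schwarz inequality gives $1/36\le6\sum_\tau\int_\tau\al|\na v_{11}|^2dx$. Summing over the lines and using \eqref{equiv}, we get $\langle M^{-1}\mu,\mu\rangle\ge cn$. Hence
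\[
\lambda_{\max}(M^{-1}F)\ge\frac{\langle M^{-1}\mu,\mu\rangle}{\langle F^{-1}\mu,\mu\rangle}\ge\frac{cn}{a_2(w)}.
\]

\begin{example}
Take $\varepsilon=1/n$ and $g(r)=r$. Then $|\na u|\le\sqrt2$ and the layer has area at most $4/n$, so $a_2(w)\le10/n$. Thus $\lambda_{\max}\ge cn^2$, matching \eqref{beta1}.
\end{example}

\begin{example}
Take $\varepsilon=1$, so that \eqref{coef} holds, and $g(r)=\log(1+nr)/\log n$. Since $1+nr$ varies by a bounded factor on each triangle, $|\na u|\le Cg'(r)$, and
\[
a_2(w)\le C\int_0^1g'(r)^2\,r\,dr\le\frac{C}{\log n}.
\]
Thus $\lambda_{\max}\ge cn\log n$, matching \eqref{beta2}.
\end{example}

The computations in \cite[Table 1]{DMRX} are consistent with a single logarithm. For an inclusion with coefficient $10^6$ and $H/h=32,64,128,256$, the reported condition numbers divided by $H/h$ are $0.296$, $0.318$, $0.333$ and $0.354$. They increase by about $0.02$ with each refinement.

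\end{document}
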